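# SHARP MINIMAX RISK FOR NONPARAMETRIC COVARIANCE MATRICES OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The covariance matrix of a $p$-dimensional response often changes with a $q$-dimensional covariate. We estimate it at a point, assuming bounded eigenvalues, a design density bounded below, sub-Gaussian errors, and an unknown Hölder mean of order less than one. A multiscale estimator, which is positive definite and independent of the order of the variables, attains the minimax rate under the Kullback-Leibler and Frobenius losses for all $2\le p\le n$. Sharper results hold for Gaussian errors, $p=o(n)$, covariance smoothness at most two, and an interior point where the design density is continuous. Whenever the mean's term in the minimax rate is negligible, we obtain exact first-order expansions of both risks. If also $p\to\infty$, we find the exact minimax Kullback-Leibler constant over a class defined by a Frobenius bound on the Taylor remainder, and show that a corrected local linear estimator attains it.

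*Key words and phrases:* Covariance matrix, local linear estimator, minimax constant, pairwise differences, rough mean.

## 1. Introduction

Dependence among genes, assets or economic indicators often varies with a covariate. The nonparametric covariance model of Yin et al. (2010) describes this by a smooth matrix function $\Sigma(u)=\mathrm{Var}(Y\mid U=u)$. An estimator of this function should be positive definite, and it must cope with a mean that is itself unknown.

Chen and Leng (2015) combined positive definiteness with local linear smoothing through the modified Cholesky decomposition. Their Theorem 3 expands the Kullback-Leibler and Frobenius risks into terms of orders $h^4$ and $1/(nh)$. It assumes a fixed dimension, a scalar covariate, Gaussian errors, and two derivatives of the mean, the Cholesky factors and the design density. Its constants depend on the order of the variables, and it has no matching lower bound. Other positive definite smoothers were studied by Yuan et al. (2012) and Petersen, Deoni, and Müller (2019). In high dimensions, Chen and Leng (2016) and Chen, Li, and Linton (2019) gave upper bounds for regularized estimators, and Liu, Song, and Feng (2026) bounded the effect of a moving mean on sparse long-run covariance estimators.

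Optimality is better understood for a scalar response. The effect of the mean on the rate was found by Wang et al. (2008) for fixed designs and by Shen et al. (2020) for a random scalar covariate. Aronow and Lopatto (2026) and Dobriban et al. (2026) treated a constant variance with several covariates. As for constants, Fan (1993) showed in scalar regression that local linear smoothing is optimal among linear methods and within a constant factor of all methods.

We improve the theorem of Chen and Leng (2015) in three ways.

1. For Gaussian errors, we give risk expansions of the same type for any fixed $q$, any $p=o(n)$, and a mean that need not be differentiable (Theorem 3). In their setting, Hölder order above $1/5$ replaces two derivatives of the mean, and the design density need only be continuous at the target point.
2. When $p\to\infty$, the optimized Kullback-Leibler expansion is the exact minimax risk, among all estimators, over a Taylor class (Theorem 4).
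3. We determine the minimax rate for all $2\le p\le n$ and all Hölder means of order less than one (Theorems 1 and 2). This shows that the condition on the mean in the first two results cannot be weakened in order of magnitude.

Several ideas are borrowed. Differencing close pairs is due to Robins et al. (2008) and Shen et al. (2020), and comparing estimators across scales goes back to Lepski (1991). Hiding variance in a random mean follows Wang et al. (2008) and Shen et al. (2020). The optimal kernel comes from the linear minimax theory of Sacks and Ylvisaker (1978) and Donoho (1994), and Theorem 4 is an instance of the phenomenon of Pinsker (1980). The new devices are a clipped telescoping sum, which removes the bias due to the mean direction by direction, and a Hölder random field with exactly normal marginals, which replaces moment matching in the lower bound.

Section 2 constructs the estimators and Section 3 states their properties. Section 4 works out an example, and Section 5 discusses limitations. Three lemmas and all proofs are in the Appendix.

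## 2. Multiscale Local Linear Estimation

Let $(Y_i,U_i)$, $i=1,\ldots,n$, be independent copies of $(Y,U)\in\mathbb R^p\times[0,1]^q$, where $2\le p\le n$. Let $m(U)$ and $\Sigma(U)$ be the conditional mean and covariance, and put $e=Y-m(U)$. We estimate $\Sigma(u)$ at a given $u\in[0,1]^q$.

Euclidean norms on $\mathbb R^q$ and $\mathbb R^p$ are written $|\cdot|$ and $\|\cdot\|$. For a matrix $A$, $\|A\|$ is the spectral norm and $s_1(A)\ge s_2(A)\ge\cdots$ are the singular values, with $s_j(A)=0$ for $j>p$. Let $\mathcal S_M$ be the set of symmetric matrices with eigenvalues in $[1/M,M]$. For symmetric $A$, the matrix $\Pi_M(A)$ is obtained by moving each eigenvalue to the nearest point of $[1/M,M]$. The clipped matrix $[A]_t$ is defined likewise with $[-t,t]$.

The construction uses parameters that are defined precisely in Section 3: the smoothness $\beta$ of $\Sigma$, the Hölder order $\alpha$ and constant $L$ of $m$, and a lower bound $f_0$ on the design density. Let $\ell$ be the largest integer smaller than $\beta$, and set

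$$
\rho=\Big(\frac pn\Big)^{\beta/(2\beta+q)},\qquad
\lambda=L^2\Big(\frac p{n^2}\Big)^{2\alpha/q},\qquad
\alpha_*=\frac{q\beta}{4\beta+2q},\qquad
\theta=\frac{\alpha_*}{\alpha+\alpha_*},
$$

$$
\eta_j=\min\{1,(\lambda/j)^\theta\},\qquad
\epsilon_j=\max(\rho,\eta_j),\qquad
\Lambda=\sum_{j=1}^p\eta_j^2 .
$$

These quantities arise as follows. Spectral accuracy $t$ calls for a window of width $h(t)=t^{1/\beta}$ and about $p/t^2$ pairs of observations in it. For $t\ge\rho$, that many pairs can be found at distances of order $\delta(t)=[p/\{n^2t^2h(t)^q\}]^{1/q}$. Direct calculation gives

$$
L^2\delta(t)^{2\alpha}=\lambda t^{1-1/\theta},\qquad
\delta(\rho)=n^{-1/q},\qquad
nh(t)^q=\frac p{t^2}\Big(\frac t\rho\Big)^{2+q/\beta}. \tag{2.1}
$$

The mean adds to the covariance of the pair differences a matrix whose *trace* is at most of order $L^2\delta(t)^{2\alpha}$. It can therefore spoil accuracy $t$ in only about $\lambda t^{-1/\theta}$ directions. Below, $C_1\ge1$ and $C_2$ are the constants of Lemma 1.

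**Step 1: one scale.** Let $C_1\rho\le t\le1$, and take a cube $Q\subset[0,1]^q$ of side $h(t)$ that contains $u$. Cut it into $J=\nu^q$ congruent subcubes $Q_a$, where $\nu=\max(1,4q\ell^2)$. Put $N=\lceil4p/t^2\rceil$ and $n_0=nf_0h(t)^q/J$. Cut each $Q_a$ into $\nu_1^q$ congruent cells, where $\nu_1=\lfloor\{n_0^2/(88N)\}^{1/q}\rfloor$.

If some $Q_a$ has fewer than $N$ cells containing two or more design points, set $S(t)=I$. Otherwise, in each $Q_a$, take the first $N$ such cells and the two observations of smallest index in each. Let $\mu_a$ be the empirical distribution of these $2N$ design points, and let

$$
G_a=\frac1{2N}\sum_{\text{pairs }(i,l)}(Y_i-Y_l)(Y_i-Y_l)^T .
$$

Set $S(t)=P(u)$, where $P$ minimizes $\sum_a\|G_a-\int P\,d\mu_a\|_F^2$ over matrix polynomials of degree at most $\ell$.

**Step 2: all scales.** Let $t_k=2^{-k}$, and let $k_1$ be the largest $k\ge0$ with $t_k\ge C_1\rho$. If there is none, set $\hat\Sigma(u)=I$. Otherwise, let $k_0$ be the largest $k\le k_1$ with $t_k\ge\eta_1$, and define

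$$
\hat\Sigma(u)=\Pi_M\Big\{S(t_{k_0})+\sum_{k=k_0+1}^{k_1}\big[S(t_k)-S(t_{k-1})\big]_{3C_2t_k}\Big\}. \tag{2.2}
$$

Without clipping, the sum would collapse to $S(t_{k_1})$. Clipping keeps the coarser estimate in the few directions where the finer one is spoiled.

**Step 3: an efficient correction.** This step is used when $\beta\le2$. Let $b=\min\{\log(1/\rho),(\rho/\eta_p)^{1/4}\}$, and cut the design space into cubes of side $bn^{-1/q}$. Retain the cubes $c$ that contain $n_c\ge2$ observations. Let $\bar U_c$ be the average of their design points, and let $V_c$ be the sample covariance matrix of their responses, with divisor $n_c-1$.

Let $S^*=\sum_cw_cV_c$ be the local linear fit at $u$ to the data $(\bar U_c,V_c)$, with weights $n_cK\{(\bar U_c-u)/h\}$. Here $K$ is a continuous, compactly supported density with $K(-x)=K(x)$. If the fit is not unique, set $S^*=I$. The corrected estimator is

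$$
\check\Sigma(u)=\Pi_{2M}\big\{\hat\Sigma(u)+[S^*-\hat\Sigma(u)]_{b\rho}\big\}. \tag{2.3}
$$

Both estimators are positive definite. Both are equivariant under $Y\mapsto OY+y_0$ for orthogonal $O$, so the order of the variables plays no role.

## 3. Asymptotic Results

Fix $q\ge1$, $\beta>0$, $0<\alpha\le1$, $0<f_0\le1$, $M>1$ and $H>0$. Constants $c$ and $C$ may depend on these quantities, but not on $n$, $p$, $L$ or $u$.

**Regularity conditions.**

(a) $U$ has a density $f\ge f_0$ on $[0,1]^q$.

(b) $E\{\exp(z^Te)\mid U\}\le\exp(M\|z\|^2/2)$ for all $z\in\mathbb R^p$.

(c) $\Sigma(v)\in\mathcal S_M$ for all $v$. There is a symmetric matrix polynomial $T$ of degree at most $\ell$ with $\|\Sigma(v)-T(v)\|\le H|v-u|^\beta$ for all $v$.

(d) $\|m(v)-m(v')\|\le L|v-v'|^\alpha$ for all $v,v'$.

The constant $L>0$ may vary with $n$ and $p$. If each coordinate of $m$ has Hölder constant one, then $L^2=p$ works. Let $\mathcal P$ be the class of models satisfying (a)–(d). Let $\mathcal P_f$ be the subclass with a given design density $f$ and Gaussian errors. For a positive definite estimator $\bar\Sigma$, we use the risks of Chen and Leng (2015),

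$$
R_{KL}(\bar\Sigma)=E\big[\mathrm{tr}\{\Sigma(u)\bar\Sigma^{-1}\}-\log\det\{\Sigma(u)\bar\Sigma^{-1}\}\big]-p,\qquad
R_F(\bar\Sigma)=E\|\bar\Sigma^{-1}-\Sigma^{-1}(u)\|_F^2 .
$$

**Theorem 1.** *Under* (a)–(d), *there is a random variable $\xi$ with $E\xi^4\le C$ such that*

$$
s_j\{\hat\Sigma(u)-\Sigma(u)\}\le\xi\epsilon_j,\qquad j=1,\ldots,p .
$$

*Hence $R_{KL}(\hat\Sigma)+R_F(\hat\Sigma)\le C(p\rho^2+\Lambda)$. If $p\ge\log n$, the same holds with $k_0=0$ in* (2.2), *and that estimator does not use $\alpha$ or $L$.*

**Theorem 2.** *Let $\alpha<1$, and let $f$ be a bounded density satisfying* (a). *There is a $c>0$, depending also on $\sup f$, such that*

$$
\inf_{\bar\Sigma}\sup_{\mathcal P_f}E\sum_{j=1}^rs_j^2\{\bar\Sigma-\Sigma(u)\}\ge c\sum_{j=1}^r\epsilon_j^2,\qquad r=1,\ldots,p .
$$

*Moreover, $\inf_{\bar\Sigma}\sup_{\mathcal P_f}R_{KL}$ and $\inf_{\bar\Sigma}\sup_{\mathcal P_f}R_F$ are at least $c(p\rho^2+\Lambda)$.*

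**Remark 1.** For $\alpha<1$, the minimax rate of both risks is thus $p\rho^2+\Lambda$. The term $\Lambda$ is the price of not knowing the mean. It equals $p$ when $\lambda\ge p$, and otherwise

$$
\Lambda\asymp
\begin{cases}
\min(\lambda,\lambda^{2\theta}), & \alpha<\alpha_*,\\
\lambda\log\{ep/\max(\lambda,1)\}, & \alpha=\alpha_*,\\
p(\lambda/p)^{2\theta}, & \alpha>\alpha_*.
\end{cases} \tag{3.1}
$$

For $q=1$ and fixed $p$ and $L$, this recovers the exponents of Shen et al. (2020). Their lower bound uses a design with gaps, and that of Aronow and Lopatto (2026) uses non-Gaussian error laws that vary with the covariate. Theorem 2 holds for Gaussian errors and the uniform design.

We now turn to constants, for which we need one more condition.

(e) $\beta\le2$, the point $u$ is a fixed interior point, and $f$ is a fixed density satisfying (a) and continuous at $u$. As $n\to\infty$, $p/n\to0$ and $\Lambda=o(p\rho^2)$.

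By (3.1), the last requirement holds if $L^2=O(p)$ and $\alpha>\alpha_*$. Define $\gamma_0=\int K^2$ and $B_h=\int K(x)\{\Sigma(u+hx)-\Sigma(u)\}\,dx$.

**Theorem 3.** *Assume* (e), *and let $h\asymp\rho^{1/\beta}$. Write $\Sigma=\Sigma(u)$. Then, uniformly over $\mathcal P_f$,*

$$
R_{KL}(\check\Sigma)=\frac12\|\Sigma^{-1/2}B_h\Sigma^{-1/2}\|_F^2+\frac{\gamma_0\,p(p+1)}{2nh^qf(u)}+o(p\rho^2),
$$

$$
R_F(\check\Sigma)=\|\Sigma^{-1}B_h\Sigma^{-1}\|_F^2+\frac{\gamma_0\{\mathrm{tr}(\Sigma^{-2})+(\mathrm{tr}\,\Sigma^{-1})^2\}}{nh^qf(u)}+o(p\rho^2).
$$

**Remark 2.** Take $q=1$, $\beta=2$, fixed $p$ and a twice continuously differentiable $\Sigma$, as in Chen and Leng (2015). With $\mu_2=\int x^2K$, the first expansion becomes

$$
\frac{\mu_2^2h^4}{8}\,\mathrm{tr}\{(\Sigma^{-1}\Sigma'')^2\}+\frac{\gamma_0\,p(p+1)}{2nhf(u)}+o(n^{-4/5}),
$$

and it holds for every $\alpha>1/5$. The bias term differs from theirs because they smooth the Cholesky factors. We do not claim that it is smaller for each $\Sigma$. The next theorem compares estimators by their worst case.

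Fix $H_0$ with $0<H_0\le H/3$. Let $\mathcal P_f(H_0)$ consist of the models in $\mathcal P_f$ for which the polynomial in (c) also satisfies

$$
\big\|\Sigma(u)^{-1/2}\{\Sigma(v)-T(v)\}\Sigma(u)^{-1/2}\big\|_F\le\sqrt p\,H_0|v-u|^\beta\quad\text{for all }v. \tag{3.2}
$$

Put $g(x)=(1-|x|^\beta)_+$ and $g_2=\int g^2$, and let

$$
h_*=\Big\{\frac{2\beta(p+1)}{q\,g_2H_0^2\,nf(u)}\Big\}^{1/(2\beta+q)} .
$$

**Theorem 4.** *Assume* (e) *and $p\to\infty$. Then*

$$
\inf_{\bar\Sigma}\sup_{\mathcal P_f(H_0)}R_{KL}(\bar\Sigma)=\{1+o(1)\}\,\frac{q}{2(2\beta+q)}\,pH_0^2h_*^{2\beta},
$$

*where the infimum is over all positive definite estimators. The estimator $\check\Sigma$ with $K=g/\int g$ and $h=h_*$ attains this value.*

**Remark 3.** The condition on the mean cannot be weakened in order. Condition (3.2) follows from (c) when $H$ is replaced by $H_0/M$, so Theorem 2 applies to $\mathcal P_f(H_0)$. If $\alpha<1$, $f$ is bounded and $\Lambda/(p\rho^2)\to\infty$, then no estimator has worst-case risk $O(p\rho^2)$ over this class.

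## 4. An Example

Let $q=1$ and $\beta=2$, so that $\alpha_*=1/5$ and the optimal $K$ is the Epanechnikov kernel. Let $L^2=p\asymp n^\gamma$ with $0<\gamma<1$, and let $f$ be continuous. For $\alpha<1/5$, the minimax rate is

$$
p^{9/5}n^{-4/5}+\min\{\lambda,\lambda^{2/(1+5\alpha)}\},\qquad \lambda=p^{1+2\alpha}n^{-4\alpha}.
$$

Comparing exponents shows that $\Lambda=o(p\rho^2)$ if and only if $\alpha$ exceeds

$$
\alpha_\gamma=\min\Big\{\frac{4+\gamma}{5(4+5\gamma)},\ \frac{2(1-\gamma)}{5(2-\gamma)}\Big\}.
$$

For $\alpha>\alpha_\gamma$ and an interior point $u$, Theorem 4 gives the minimax risk

$$
\{1+o(1)\}\,\frac1{10}\Big(\frac{15}4\Big)^{4/5}H_0^{2/5}\,p^{9/5}\{nf(u)\}^{-4/5}.
$$

For $\alpha<\alpha_\gamma$, the minimax risk is larger by a power of $n$. The threshold falls from $1/5$ to $0$ as $\gamma$ rises from $0$ to $1$. A higher dimension therefore demands less smoothness of the mean.

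## 5. Discussion

The estimators use the bounds $f_0$, $M$, $H$ and the smoothness $\beta$. The sharp bandwidth also uses $H_0$ and $f(u)$, and the tuning constant $b$ uses $\alpha$ and $L$. We have not studied data-driven choices or numerical performance. Unlike the Cholesky method, our construction does not smooth different components by different amounts.

Three questions remain open here. We do not know the minimax constant when $p$ is fixed, or when $\Lambda$ is at least of order $p\rho^2$. We also have not determined what is gained from a mean smoother than Lipschitz. By (3.1), nothing is gained in rate when $L^2=O(p)$ and $\alpha_*<1$, which covers every $q$ when $\beta\le2$.

## Appendix: Lemmas and Proofs

We use four standard facts.

**(F1)** Weyl's inequality: $s_{i+j+1}(A+B)\le s_{i+1}(A)+s_{j+1}(B)$.

**(F2)** The maps $\Pi_M$ and $[\cdot]_t$ are Frobenius projections onto convex sets, and so are contractions. With $\|\cdot\|_*$ the nuclear norm, the projection inequality gives

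$$
\|[A+B]_t-[A]_t\|_F^2\le\mathrm{tr}\{B([A+B]_t-[A]_t)\}\le2t\|B\|_* .
$$

**(F3)** On $\mathcal S_M$, both losses are comparable to $\|\bar\Sigma-\Sigma\|_F^2$. If the eigenvalues of $\Sigma$ lie in an interval, moving those of $\bar\Sigma$ into that interval increases neither loss. For the Frobenius loss this is a projection of $\bar\Sigma^{-1}$. For the Kullback-Leibler loss, work in an eigenbasis of $\bar\Sigma$, with eigenvalues $\sigma_j$. The loss is $\sum_j(\Sigma_{jj}/\sigma_j+\log\sigma_j)$ plus a constant, and each term decreases as $\sigma_j$ moves towards $\Sigma_{jj}$.

**(F4)** Let the $N\times p$ matrix $\mathsf E$ have independent centered rows satisfying the bound in (b). Let $\mathsf D$ be a fixed $N\times p$ matrix and $\mathsf Q$ a fixed symmetric matrix. For $x>0$, each of the following holds with probability at least $1-2e^{-x}$, the last one for Gaussian rows:

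$$
\|\mathsf E^T\mathsf E-E(\mathsf E^T\mathsf E)\|\le C\{\sqrt{N(p+x)}+p+x\},\qquad
\|\mathsf D^T\mathsf E\|\le C\|\mathsf D\|\sqrt{p+x},
$$

$$
\|\mathsf E^T\mathsf Q\mathsf E-E(\mathsf E^T\mathsf Q\mathsf E)\|\le C\{\|\mathsf Q\|_F\sqrt{p+x}+\|\mathsf Q\|(p+x)\}.
$$

These are the Bernstein, Hoeffding and Hanson-Wright inequalities applied on a $1/4$-net of the sphere (Vershynin (2018, Chaps. 4 and 6)).

### A.1. Three lemmas

**Lemma 1.** *There are constants $C_1,C_2$, depending only on $q,\beta,f_0,M,H$, with the following property. Under* (a)–(d) *and for $C_1\rho\le t\le1$, there is a random variable $\zeta(t)\ge0$ with $E\zeta(t)^4\le Ct^4e^{-2p}$ such that*

$$
s_{r(t)+1}\{S(t)-\Sigma(u)\}\le C_2t+\zeta(t),\qquad r(t)=\lfloor\lambda t^{-1/\theta}/16\rfloor .
$$

*Proof.* *The pairs.* By (2.1), $n_0\ge2^q\cdot88N$ if $C_1$ is large. Then $\nu_1^q\ge2^{-q}n_0^2/(88N)\ge n_0$, and the cells have diameter at most $C\delta(t)$. Each cell has probability at least $x=n_0/(n\nu_1^q)\le1/n$. It therefore contains two or more points with probability at least

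$$
\binom n2x^2(1-x)^{n-2}\ge(nx)^2/11 .
$$

The expected number of such cells in $Q_a$ is at least $n_0^2/(11\nu_1^q)\ge8N$. Their indicators are increasing functions of distinct multinomial counts. They are thus negatively associated, and Chernoff's bound applies (Dubhashi and Ranjan (1998)). The pairing fails with probability at most $Je^{-N}\le Ct^4e^{-2p}$, and in that case we take $\zeta(t)=M$. From now on, condition on a design for which it succeeds.

*The weights.* Let $\pi$ be a scalar polynomial of degree at most $\ell$. Markov's inequality bounds its partial derivatives on $Q$ by $2\ell^2\sup_Q|\pi|/h(t)$. Its oscillation on each $Q_a$ is then at most $\sup_Q|\pi|/2$, so

$$
\sup_Q|\pi|\le2\max_a\Big|\int\pi\,d\mu_a\Big| .
$$

Hence the least squares fit is unique, and $S(t)=\sum_aw_aG_a$ with $\sum_aw_a^2\le4$ and $\sum_aw_a\int\pi\,d\mu_a=\pi(u)$ for all such $\pi$. By (c),

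$$
\Big\|\sum_aw_a\int\Sigma\,d\mu_a-\Sigma(u)\Big\|\le Ct .
$$

*The mean.* Write $G_a=(\mathsf E+\mathsf D)^T(\mathsf E+\mathsf D)/N$. The rows of $\mathsf E$ and $\mathsf D$ are the pair differences of errors and of means, divided by $\sqrt2$. Then $E(\mathsf E^T\mathsf E)/N=\int\Sigma\,d\mu_a$. By (d) and (2.1), $\|\mathsf D\|_F^2/N\le C\lambda t^{1-1/\theta}$, where $C$ can be taken free of $\alpha\le1$.

Split the singular value decomposition as $\mathsf D=\mathsf D'+\mathsf D''$, where $\mathsf D'$ keeps the squared singular values above $C_3Nt$. For large $C_3$, the rank of $\mathsf D'$ is at most $\lambda t^{-1/\theta}/(32J)$. Deleting $\mathsf D'$ changes $G_a$ by a matrix of at most twice that rank. In all, $S(t)$ changes by a matrix of rank at most $r(t)$.

Call the resulting matrix $S''$. We have $\|\mathsf D''\|^2/N\le C_3t$. By (F4) with $x=2p+y$ and $y\ge0$,

$$
\|S''-\Sigma(u)\|\le Ct(1+y)
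$$

with probability at least $1-Ce^{-2p-y}$. Take $C_2$ to be the constant in this display and $\zeta(t)=\{\|S''-\Sigma(u)\|-C_2t\}_+$. Integrating the tail completes the proof. ∎

The next lemma builds on the moving maxima processes of de Haan (1984).

**Lemma 2.** *There is a stationary random field $W$ on $\mathbb R^q$ such that*

(i) *$W(x)\sim N(0,1)$ for every $x$;*

(ii) *almost surely, $|W(x)-W(x')|\le C\log(1+|x-x'|)$ for all $x,x'$;*

(iii) *$W$ can be coupled with a copy $W'$ that is independent of $W(0)$ and satisfies $E\{W(x)-W'(x)\}^2\le C(1+|x|)^{-q-1}$.*

*Proof.* Let $A=8(q+1)$ and $d(x)=A\log(1+|x|)$, which is subadditive. Let $\mathcal N$ be a Poisson process of points $(y,z)\in\mathbb R^q\times\mathbb R$ with intensity $c_Ae^{-z}\,dy\,dz$, where $c_A\int e^{-d}=1$. Define

$$
\mathcal G(x)=\sup_{(y,z)\in\mathcal N}\{z-d(x-y)\}.
$$

This field is stationary, $P\{\mathcal G(x)\le t\}=\exp(-e^{-t})$, and $|\mathcal G(x)-\mathcal G(x')|\le d(x-x')$.

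For independent copies $\mathcal G_1,\mathcal G_2$, the difference $\mathcal G_1(x)-\mathcal G_2(x)$ has the logistic distribution function $F$. Put $W=\Phi^{-1}\circ F(\mathcal G_1-\mathcal G_2)$, where $\Phi$ is the standard normal distribution function. This gives (i). We have $F'=F(1-F)$, and concavity gives $\Phi'\{\Phi^{-1}(y)\}\ge\sqrt{2/\pi}\min(y,1-y)$. So $\Phi^{-1}\circ F$ is Lipschitz, which gives (ii).

For (iii), call $z-d(y)$ the score of a point, so that $\mathcal G(0)$ is the top score. Let $\mathcal N^*$ be an independent copy of $\mathcal N$. Let $\mathcal N'$ consist of the points of $\mathcal N$ with score below $\mathcal G(0)$ and the points of $\mathcal N^*$ with score at least $\mathcal G(0)$. Given $\mathcal G(0)$, the former are a Poisson process with the original intensity restricted to lower scores. Hence $\mathcal N'$ has the law of $\mathcal N$ and is independent of $\mathcal G(0)$. Let $\mathcal G'$ be its field.

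Suppose $\mathcal G(x)\ne\mathcal G'(x)$. The larger value is attained at a point that belongs to only one of $\mathcal N$ and $\mathcal N'$. This point lies in $\mathcal N\cup\mathcal N^*$ and satisfies $z-d(y)\ge\mathcal G(0)$ and $z-d(x-y)\ge\mathcal G(x)$. Therefore, for any $t$,

$$
P\{\mathcal G(x)\ne\mathcal G'(x)\}\le2\exp(-e^t)+2e^tc_A\int e^{-\max\{d(y),\,d(x-y)\}}dy\le2e^{-t}+Ce^t(1+|x|)^{-A/2}.
$$

The last step uses $\max\{d(y),d(x-y)\}\ge\{d(y)+d(x/2)\}/2$. Taking $e^t=(1+|x|)^{A/4}$ bounds the probability by $C(1+|x|)^{-A/4}$. Apply this coupling independently to $\mathcal G_1$ and $\mathcal G_2$. The Cauchy-Schwarz inequality and (i) then give (iii). ∎

Write $\mathrm{KL}$ for Kullback-Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 3.** *Fix $x_1,\ldots,x_n\in\mathbb R^q$ and $a_1,\ldots,a_n\in[0,1/2]$. Let $X_i=\sqrt{a_i}\,W(x_i)+\sqrt{1-a_i}\,Z_i$, where the $Z_i$ are independent standard normal variables, independent of $W$. Then*

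$$
\mathrm{KL}\{\mathrm{law}(X),N(0,I_n)\}\le C\sum_{l<i}a_ia_l(1+|x_i-x_l|)^{-q-1}.
$$

*Proof.* Each $X_i$ is standard normal, so the divergence equals $\sum_iI(X_i;X_{<i})$. The Gaussian logarithmic Sobolev inequality (Gross (1975)) implies that the channel $w\mapsto\sqrt a\,w+\sqrt{1-a}\,Z$ multiplies the divergence from $N(0,1)$ by at most $a$. Applying this conditionally on $X_{<i}$ gives

$$
I(X_i;X_{<i})\le a_iI\{W(x_i);X_{<i}\}.
$$

Now use the coupling of Lemma 2, centered at $x_i$. Given $W(x_i)$, it couples the conditional law of $W$ with its unconditional law. Joint convexity of the divergence yields

$$
I\{W(x_i);X_{<i}\}\le\sum_{l<i}\frac{a_l}{2(1-a_l)}E\{W(x_l)-W'(x_l)\}^2 ,
$$

and Lemma 2(iii) finishes the proof. ∎

### A.2. Proof of Theorem 1

Write $\Sigma=\Sigma(u)$. Since $\|\hat\Sigma-\Sigma\|\le M$, the bound is trivial if $C_1\rho>1$, and also for any $j$ with $\eta_j=1$. We exclude these cases.

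Put $r_k=r(t_k)$, $\zeta_k=\zeta(t_k)$ and $\zeta=\sum_{k=k_0}^{k_1}\zeta_k$. By Minkowski's inequality, $(E\zeta^4)^{1/4}\le Ct_{k_0}e^{-p/2}$. For the first choice of $k_0$, we have $t_{k_0}\le C\epsilon_1\le Cp\epsilon_p$. For $k_0=0$ and $p\ge\log n$, we have $e^{-p/2}\le n^{-1/2}\le\rho$. In both cases,

$$
(E\zeta^4)^{1/4}\le C\epsilon_p .
$$

Let $D_i=S(t_i)-S(t_{i-1})$ and $\bar D_i=[D_i]_{3C_2t_i}$. The singular values of $D_i-\bar D_i$ are $\{s_j(D_i)-3C_2t_i\}_+$. Lemma 1 and (F1) therefore give

$$
s_{r_i+r_{i-1}+1}(D_i-\bar D_i)\le\zeta_i+\zeta_{i-1}.
$$

Fix $j$, and let $k$ be the largest index in $[k_0,k_1]$ with $t_k\ge\eta_j$. Then $t_k\le C\epsilon_j$ and $\lambda t_k^{-1/\theta}\le j$. Since $\theta<1$, it follows that $\sum_{i\le k}r_i\le j/8$. Let $\tilde\Sigma$ be the matrix inside the braces in (2.2). Then

$$
\tilde\Sigma-\Sigma=\{S(t_k)-\Sigma\}-\sum_{k_0<i\le k}(D_i-\bar D_i)+\sum_{k<i\le k_1}\bar D_i .
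$$

The last sum has norm at most $3C_2t_k$. By (F1), for some integer $r\le3j/8$,

$$
s_{r+1}(\tilde\Sigma-\Sigma)\le4C_2t_k+3\zeta .
$$

It remains to handle the projection. Since $\Sigma\in\mathcal S_M$, for each $x\ge0$ the matrix $\tilde\Sigma$ has no more eigenvalues outside $[1/M-x,M+x]$ than $\tilde\Sigma-\Sigma$ has outside $[-x,x]$. Hence $s_{r+1}(\hat\Sigma-\tilde\Sigma)\le s_{r+1}(\tilde\Sigma-\Sigma)$. As $2r+1\le j$, (F1) gives

$$
s_j(\hat\Sigma-\Sigma)\le8C_2t_k+6\zeta\le C(1+\zeta/\epsilon_p)\,\epsilon_j .
$$

Take $\xi=C(1+\zeta/\epsilon_p)$. The risk bounds follow from (F3). ∎

### A.3. Proof of Theorem 2

*The prior.* Let $p_0=\lceil p/4\rceil$, and let $\iota_1,\ldots,\iota_{p_0}$ be the standard basis of $\mathbb R^{p_0}$. Let $\omega_1,\ldots,\omega_{p_0}$ be a uniformly distributed orthonormal frame in $\mathbb R^{p-p_0}$. The vectors $z_j=(\iota_j^T,\omega_j^T)^T/\sqrt2$ are orthonormal.

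Take a smooth $\psi:\mathbb R^q\to[0,1]$ that equals one near zero and vanishes outside the unit ball. Put

$$
h_j=h(\epsilon_j),\quad \delta_j=\delta(\epsilon_j),\quad \psi_j(v)=\psi\{(v-u)/h_j\},\quad \mathcal J=\{j\le p_0:\eta_j>\rho\}.
$$

By (2.1), $\delta_j\le n^{-1/q}\le h_j$. Let the $W_j$ be independent copies of $W$, each conditioned on $|W_j(0)|\le3$, and independent of the frame and the design. For a small constant $\kappa\le1/2$, set

$$
\Sigma(v)=I-\kappa\sum_{j\le p_0}\epsilon_j\psi_j(v)^2z_jz_j^T,\qquad
m(v)=\sum_{j\in\mathcal J}\sqrt{\kappa\epsilon_j}\,\psi_j(v)\,W_j\Big(\frac{v-u}{\delta_j}\Big)z_j .
$$

*Membership in $\mathcal P_f$.* We have $\epsilon_j=h_j^\beta$ and $|\psi(x)^2-1|\le C|x|^\beta$. So (b) and (c) hold for small $\kappa$, with $T\equiv\Sigma(u)$.

For (d), let $x=|v-v'|$. If $\psi_j$ is nonzero at $v$ or $v'$, Lemma 2(ii) bounds the increment of $\psi_j(\cdot)W_j\{(\cdot-u)/\delta_j\}$ by

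$$
C\min(1,x/h_j)\log(1+h_j/\delta_j)+C\log(1+x/\delta_j)\le C\log(1+x/\delta_j),
$$

where the inequality uses concavity of the logarithm. Otherwise the increment is zero. For $j\in\mathcal J$, (2.1) gives $L^2\delta_j^{2\alpha}=\epsilon_j\max(j,\lambda)$. With $\varphi(y)=y^{-2\alpha}\log^2(1+y)$, we obtain

$$
\|m(v)-m(v')\|^2\le C\kappa L^2x^{2\alpha}\sum_{j\in\mathcal J}\frac{\varphi(x/\delta_j)}{\max(j,\lambda)} .
$$

Note that $\varphi(y)\le C\min(y^{2-2\alpha},y^{-\alpha})$. The terms with $j\le\lambda$ sum to at most $\sup\varphi$. For $j>\lambda$, $\delta_j$ is proportional to $j^{(1-\theta)/(2\alpha)}$. Grouping these $j$ in dyadic blocks bounds their sum by two geometric series, uniformly in $x$, because $\alpha<1$. Thus (d) holds for small $\kappa$.

*Information.* Fix $j\le p_0$ and condition on $\omega_l$ for $l\ne j$. Then $\omega_j$ is uniform on the unit sphere of a space of dimension $p_1=p-2p_0+1\ge\max(1,p/4)$. Let $I_j$ be the conditional mutual information between $\omega_j$ and the data.

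Define a reference law as follows. The design and the coordinates $z_l^TY_i$, $l\ne j$, keep their true joint law. The projections of the $Y_i$ onto the orthogonal complement of these $z_l$ are independent standard normal vectors. This law does not involve $\omega_j$. It differs from the law of the data given the frame only in the coordinates $X_i=z_j^TY_i$. Hence

$$
I_j\le E\,\mathrm{KL}\{\mathrm{law}(X\mid U_1,\ldots,U_n),N(0,I_n)\}.
$$

Put $a_i=\kappa\epsilon_j\psi_j(U_i)^2$. If $j\notin\mathcal J$, the $X_i$ are conditionally independent $N(0,1-a_i)$, and

$$
I_j\le E\sum_ia_i^2\le C\kappa^2\rho^2nh(\rho)^q=C\kappa^2p .
$$

If $j\in\mathcal J$, first ignore the conditioning on $|W_j(0)|\le3$. Lemma 3 and the boundedness of $f$ bound the expected divergence by

$$
C\kappa^2\epsilon_j^2n^2h_j^q\delta_j^q=C\kappa^2p .
$$

To restore the conditioning, note that a mixture $P=\pi P'+(1-\pi)P''$ satisfies, for any law $P_0$,

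$$
\pi\,\mathrm{KL}(P',P_0)\le\mathrm{KL}(P,P_0)-\pi\log\pi-(1-\pi)\log(1-\pi).
$$

Here $\pi=P\{|W(0)|\le3\}>0.99$, and the entropy term is below $0.02$. In both cases, then, $I_j\le(C\kappa^2p+0.02)/0.99\le p_1/4$ for small $\kappa$.

*Bayes risk.* The uniform law $\sigma$ on this sphere satisfies $\log\int\exp(y^T\omega)\,d\sigma\le\|y\|^2/(2p_1)$. The variational formula for the divergence gives $\|\int\omega\,d\mu\|^2\le2\,\mathrm{KL}(\mu,\sigma)/p_1$ for every law $\mu$. Apply this to the posterior law of $\omega_j$. Every estimator $\bar\omega_j$ then satisfies

$$
E\|\bar\omega_j-\omega_j\|^2\ge1-2I_j/p_1\ge1/2 .
$$

The last $p-p_0$ entries of the $j$th column of $\Sigma(u)$ form the vector $-\kappa\epsilon_j\omega_j/2$. The sum of the $r$ largest squared singular values of a matrix is at least the squared Frobenius norm of any $r$ of its columns. The Bayes risk is therefore at least

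$$
\frac{\kappa^2}8\sum_{j\le\min(r,p_0)}\epsilon_j^2\ge\frac{\kappa^2}{32}\sum_{j\le r}\epsilon_j^2 ,
$$

because $\epsilon_j$ is nonincreasing and $p_0\ge p/4$. The bounds for $R_{KL}$ and $R_F$ follow from the case $r=p$ and (F3). ∎

### A.4. Proof of Theorem 3

All bounds below are uniform over $\mathcal P_f$. Call a random matrix $X$ *negligible* if $E\|X\|_F^2=o(p\rho^2)$. Since $p\eta_p^2\le\Lambda$, we have $\eta_p/\rho\to0$ and $b\to\infty$. Also $nh^q\asymp p/\rho^2$, so $bn^{-1/q}=o(h)$.

*The design.* Put $x_i=(U_i-u)/h$. Take a ball $\mathcal B$ whose interior contains the support of $K$. Consider the averages $(nh^q)^{-1}\sum_i\phi(x_i)$, where $\phi$ is $K^2$, the indicator of $\mathcal B$, or $K$ times a monomial of degree at most two. Let $\Omega$ be the event that all these averages are within $\sqrt\rho$ of their expectations. Chebyshev's inequality gives $P(\Omega^c)\le C\rho$.

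Only $O(nh^q/b^q)=o(nh^q)$ cubes meet $u+h\mathcal B$. On $\Omega$, discarding singletons and replacing each $U_i$ by $\bar U_c$ therefore changes the kernel averages by $o(1)$. The normalized local linear moment matrix tends to $f(u)\,\mathrm{diag}(1,\int xx^TK)$. It follows that, on $\Omega$ and uniformly over $i$ in retained cubes $c$,

$$
\frac{w_c}{n_c}=\frac{K(x_i)+o(1)}{nh^qf(u)},\qquad
\sum_c|w_c|=O(1),\qquad
\sum_c\frac{w_c^2}{n_c-1}=\frac{\gamma_0+o(1)}{nh^qf(u)}, \tag{A.1}
$$

and $w_c=0$ if some $x_i$ of the cube is outside $\mathcal B$. The last formula uses $n_c\le n_c^2/(n_c-1)\le n_c+2$.

*Decomposition.* On $\Omega$, write $S^*-\Sigma=\mathsf Z+\mathsf B+\mathsf R$. Here $\mathsf Z+\Sigma$ and $\mathsf B$ are computed like $S^*$, from the errors alone and from the means alone, and $\mathsf R$ is the cross term. Set all three to zero off $\Omega$.

Let $\tau=L^2(bn^{-1/q})^{2\alpha}$. By (2.1), for large $n$,

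$$
\tau\le b^2\lambda\rho^{1-1/\theta}=b^2p\rho(\eta_p/\rho)^{1/\theta}\le b^2p\eta_p,\qquad\text{so}\qquad b\rho\tau=o(p\rho^2). \tag{A.2}
$$

The sample covariance of the means in a cube has trace at most $C\tau$, so $\|\mathsf B\|_*\le C\tau$. With $\tilde m_i$ the deviation of $m(U_i)$ from its cube average,

$$
\mathsf R=\sum_c\frac{w_c}{n_c-1}\sum_{i\in c}(\tilde m_ie_i^T+e_i\tilde m_i^T).
$$

By (A.1), $E\|\mathsf R\|_F^2\le Cp\tau/(nh^q)\le C\tau\rho^2$. Hence $\mathsf R$ is negligible.

*The main term.* On $\Omega$, $\mathsf Z+\Sigma=\sum_{i,l}\mathsf Q_{il}e_ie_l^T$. The matrix $\mathsf Q$ is block diagonal with blocks $w_c(n_c-1)^{-1}(I-\mathbf 1\mathbf 1^T/n_c)$. Thus

$$
\|\mathsf Q\|_F^2=\sum_c\frac{w_c^2}{n_c-1},\qquad \|\mathsf Q\|=O\Big(\frac1{nh^q}\Big).
$$

Put $\Delta=\Sigma(\cdot)-T(\cdot)$. Local linear weights reproduce $T$, so the conditional mean of $\mathsf Z$ given the design is

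$$
\bar{\mathsf Z}=\sum_c\frac{w_c}{n_c}\sum_{i\in c}\Delta(U_i),
$$

which has norm $O(\rho)$. Together with (F4), this gives $E\|\mathsf Z\|^4\le C\rho^4$.

By (A.1), on $\Omega$ the matrix $\bar{\mathsf Z}$ is within $o(\rho)$ in spectral norm of $\{nh^qf(u)\}^{-1}\sum_iK(x_i)\Delta(U_i)$. This average has expectation $B_h+o(\rho)$, by symmetry of $K$ and continuity of $f$. The sum of the variances of its entries is $O\{p\rho^2/(nh^q)\}$. So $\bar{\mathsf Z}-B_h$ is negligible.

Let $A$ be $\Sigma^{-1/2}$ or $\Sigma^{-1}$, and put $\Gamma_i=A\Sigma(U_i)A$ and $\Gamma=A\Sigma A$. The Gaussian fourth moment formula gives, on $\Omega$,

$$
E\{\|A(\mathsf Z-\bar{\mathsf Z})A\|_F^2\mid U_1,\ldots,U_n\}=\sum_{i,l}\mathsf Q_{il}^2\{\mathrm{tr}\,\Gamma_i\,\mathrm{tr}\,\Gamma_l+\mathrm{tr}(\Gamma_i\Gamma_l)\}.
$$

By (c), $T$ is bounded on $[0,1]^q$ and so has bounded coefficients. Hence $\|\Gamma_i-\Gamma\|\to0$ uniformly over $x_i\in\mathcal B$. We conclude that

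$$
E\|A\mathsf ZA\|_F^2=\|AB_hA\|_F^2+\frac{\gamma_0\{(\mathrm{tr}\,\Gamma)^2+\mathrm{tr}(\Gamma^2)\}}{nh^qf(u)}+o(p\rho^2). \tag{A.3}
$$

*Clipping.* With $\xi$ from Theorem 1, write $\hat\Sigma-\Sigma=F_1+F_2$, where $F_1=[\hat\Sigma-\Sigma]_{\xi\rho}$. Then $\|F_1\|\le\xi\rho$ and $\|F_2\|_F^2\le\xi^2\Lambda$, so $F_2$ is negligible. Let $\Sigma^\dagger$ be the matrix inside the braces in (2.3). On $\Omega$,

$$
\Sigma^\dagger-\Sigma=F_1+F_2+[\mathsf Z-F_1+\mathsf B+\mathsf R-F_2]_{b\rho}.
$$

We make three changes to the last term, each with negligible effect.

- Delete $\mathsf R-F_2$. This is justified by the contraction property in (F2).
- Delete $\mathsf B$. By (F2) and (A.2), the squared Frobenius change is at most $Cb\rho\tau=o(p\rho^2)$.
- Remove the clipping. The expected squared Frobenius change is at most $pE\|\mathsf Z-F_1\|^4/(b\rho)^2\le Cp\rho^2/b^2$.

What remains of $\Sigma^\dagger-\Sigma$ on $\Omega$ is $\mathsf Z+F_2$. Off $\Omega$, we have $\|\Sigma^\dagger-\Sigma\|_F^2\le C(\xi^2+b^2)p\rho^2$, and $E\{(\xi^2+b^2)1_{\Omega^c}\}\to0$. Hence $\Sigma^\dagger-\Sigma-\mathsf Z$ is negligible.

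Let $\mathsf Z'=[\mathsf Z]_{\sqrt\rho}$. Then $E\|\mathsf Z-\mathsf Z'\|_F^2\le pE\|\mathsf Z\|^4/\rho=o(p\rho^2)$. For large $n$, $\Sigma+\mathsf Z'\in\mathcal S_{2M}$. Since $\Pi_{2M}$ is a contraction, $\check\Sigma-\Sigma-\mathsf Z'$ is negligible.

*The losses.* On the convex set $\mathcal S_{2M}$, the gradient of either loss at $\bar\Sigma$ has Frobenius norm at most $C\|\bar\Sigma-\Sigma\|_F$. By the Cauchy-Schwarz inequality, the expected losses of $\check\Sigma$ and $\Sigma+\mathsf Z'$ differ by $o(p\rho^2)$. Since $\|\mathsf Z'\|\le\sqrt\rho$, the two losses of $\Sigma+\mathsf Z'$ are

$$
\{1+O(\sqrt\rho)\}\,\tfrac12\|\Sigma^{-1/2}\mathsf Z'\Sigma^{-1/2}\|_F^2
\qquad\text{and}\qquad
\{1+O(\sqrt\rho)\}\,\|\Sigma^{-1}\mathsf Z'\Sigma^{-1}\|_F^2 .
$$

Replace $\mathsf Z'$ by $\mathsf Z$ and apply (A.3). ∎

### A.5. Proof of Theorem 4

Write $h=h_*$ and $w=2\beta/(2\beta+q)$. Integration in polar coordinates gives $g_2/\int g=w$.

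*Upper bound.* For $K=g/\int g$, we have $\int|x|^\beta K=1-w$ and $\gamma_0=w^2/g_2$. By (3.2) and symmetry of $K$, the bias term in Theorem 3 is at most $pH_0^2h^{2\beta}(1-w)^2/2$. By the definition of $h_*$, the variance term equals $pH_0^2h^{2\beta}w(1-w)/2$. Their sum is $pH_0^2h^{2\beta}(1-w)/2$, which is the stated value.

*Lower bound.* Identify the symmetric matrices, under the Frobenius norm, with $\mathbb R^D$, where $D=p(p+1)/2$. Fix $0<a<a'<1$. Consider the submodel

$$
m=0,\qquad \Sigma_\Theta(v)=I+H_0h^\beta g\Big(\frac{v-u}h\Big)\Theta,\qquad
\|\Theta\|_F\le a'\sqrt p,\quad\|\Theta\|\le3 .
$$

We have $|g(x)-1|\le|x|^\beta$ and $\|\Sigma_\Theta(v)-I\|\le3H_0h^\beta\to0$. So for large $n$ the submodel lies in $\mathcal P_f(H_0)$, with $T\equiv\Sigma_\Theta(u)$.

By (F3), we may restrict attention to estimators $\bar\Sigma=I+H_0h^\beta\bar\Theta$ with $\|\bar\Theta\|\le3$. For these, the Kullback-Leibler loss is

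$$
\{1+o(1)\}\,\tfrac12H_0^2h^{2\beta}\|\bar\Theta-\Theta\|_F^2 . \tag{A.4}
$$

Let $\pi_0$ be the $N(0,a^2pD^{-1}I_D)$ density. Under $\pi_0$, $\Theta$ is a scaled Gaussian orthogonal ensemble. Thus $\|\Theta\|_F/\sqrt p\to a$ and $\|\Theta\|\to2a$ in probability (Anderson, Guionnet, and Zeitouni (2010, Chap. 2)). Both functions of $\Theta$ are 1-Lipschitz. There is therefore a smooth cutoff $\chi$, with values in $[0,1]$ and supported in the parameter set, such that $\sup\|\nabla\chi\|=O(1)$ and $\int\chi^2\pi_0\to1$.

Take the prior $\pi\propto\chi^2\pi_0$. Its total Fisher information is

$$
\mathcal I(\pi)=4\int\|\nabla\sqrt\pi\|^2\le\{1+o(1)\}\Big\{\frac D{a\sqrt p}+O(1)\Big\}^2=\{1+o(1)\}\frac{D^2}{a^2p},
$$

where the last step uses $p\to\infty$. For a unit direction $A$, the Fisher information of the sample is

$$
\frac n2H_0^2h^{2\beta}\int g^2\Big(\frac{v-u}h\Big)\,\mathrm{tr}\big[\{\Sigma_\Theta(v)^{-1}A\}^2\big]f(v)\,dv
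=\{1+o(1)\}\frac{nh^{2\beta+q}H_0^2g_2f(u)}2 ,
$$

uniformly in $\Theta$ and $A$. By the definition of $h_*$, the information matrix $\mathcal I_n(\Theta)$ then has trace $\{1+o(1)\}(2\beta/q)D^2/p$.

The multivariate van Trees inequality (Gill and Levit (1995)) states that, for a smooth compactly supported prior and any estimator,

$$
E\|\bar\Theta-\Theta\|_F^2\ge\frac{D^2}{E\,\mathrm{tr}\,\mathcal I_n(\Theta)+\mathcal I(\pi)} .
$$

The right side is at least $\{1-o(1)\}\,p/(2\beta/q+a^{-2})$. Insert this in (A.4) and let $a\uparrow1$. The minimax risk is at least $\{1-o(1)\}\,pH_0^2h^{2\beta}q/\{2(2\beta+q)\}$, which matches the upper bound. ∎
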